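\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textsc{Memory-dependent abstractions of stochastic systems: a characterization of uniform convergence and an exponential separation from refinement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite abstraction of a stochastic system can be improved by refining its partition, or by letting it remember the last $\ell$ cells visited. We determine for which systems the second option always works. For a non-atomic invariant measure, the relative error of the $\ell$-memory transition probabilities tends to zero, uniformly over all histories and all time-varying partitions with cell masses bounded below, if and only if two conditions hold: large sets communicate in one step, and trajectories cannot be cheaply confined to small sets. The convergence is then exponential, at an explicit rate that does not involve the shape of the cells. We draw two consequences for additive Gaussian noise. First, under a logarithmic Sobolev inequality, satisfied for instance by Euclidean contractions, and for bounded initial densities, memory reaches total variation error $\varepsilon$ over a horizon $K$ with size polynomial in $K/\varepsilon$. The polynomial has a large degree, which depends on the number of outputs and on the Sobolev constant, but not on the dimension. Second, on a family of switched linear systems of growing dimension in this class, every memoryless Galerkin abstraction with error $\varepsilon$ needs $\exp(\varepsilon^{-\Omega(1)})$ cells, even at steady state.
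\end{abstract}

\section{Introduction}

Formal verification of a stochastic system with a continuous state space usually goes through a finite model, called an \emph{abstraction} \cite{Lavaei2022}. One partitions the state space and describes the motion between cells by a Markov chain. The same construction appears in molecular dynamics under the name of Markov state model \cite{Sarich2010}. Accuracy is normally obtained by refining the partition, and the size of a grid grows exponentially with the dimension.

Banse, Delimpaltadakis, Laurenti, Mazo and Jungers \cite{Banse2025} proposed to keep the partition coarse and to let the abstraction remember its last $\ell$ cells. In their experiments, memory reduces the error and outperforms a finer partition of equal storage cost. Their bounds, which depend on the spectrum of a lifted transfer operator, are not shown to vanish as $\ell$ grows. They ask for which systems memory is guaranteed to help.

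Fast mixing of the system does not settle this question. What must be forgotten is the remote past of the system \emph{conditioned} on the cells it has visited, and conditioning can destroy mixing. The usual remedy is to bound the transition density from above and below. Such bounds fail for Gaussian noise, and their localized versions typically deteriorate with the dimension, which is where an alternative to refinement is most needed.

\paragraph{Contributions}
We answer the question of \cite{Banse2025} in the sense of worst-case convergence, and we prove that memory can be exponentially more economical than refinement.
\begin{enumerate}
\item We characterize the systems with a non-atomic invariant measure whose $\ell$-memory transition probabilities converge in relative error, uniformly over histories and over time-varying partitions with cell masses bounded below (Theorem~\ref{thm:char}). Such convergence is necessarily exponential. For reversible systems the criterion involves one-step probabilities only (Corollary~\ref{cor:rev}).
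\item For systems that meet the criterion, with a fixed measurable partition and a bounded initial density, we bound the relative error on all finite-horizon specifications, and the total variation error of \cite{Banse2025} uniformly in time (Theorem~\ref{thm:rel}). For Gaussian noise under a logarithmic Sobolev inequality, we obtain abstractions of polynomial size, independently of the dimension (Theorem~\ref{thm:abs} and Corollary~\ref{cor:size}).
\item We exhibit systems in this Gaussian class for which every memoryless Galerkin abstraction, however its partition is chosen, needs exponentially many cells to match the stationary output law (Theorem~\ref{thm:sep}).
\end{enumerate}
The constants are explicit but much too large for numerical use. The results concern scaling.

\paragraph{Related work}
The average error of prediction from $\ell$ past outputs is $O(1/\ell)$ in relative entropy for finite hidden Markov models \cite{Sharan2018}. Park and Tu \cite{Park2026} extend this to continuous states, with a constant that grows with the dimension. They obtain exponential rates for linear Gaussian models and leave nonlinear ones open. Lower bounds on the size of abstractions of deterministic systems are given in \cite{Delimpaltadakis2025}.

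Uniform exponential decay of memory is closely related to the Gibbs property of the output process. For functions of finite Markov chains it holds under positivity conditions \cite{Chazottes2003}. On general spaces, exponential forgetting is known under two-sided density bounds \cite{Atar1997}, Dobrushin conditions \cite{McDonald2020}, and Lyapunov conditions with local minorization \cite{DelMoral2023}. Dimension-free stability is known without rates for non-degenerate observations \cite{Tong2014}, and with rates for linear dynamics and log-concave likelihoods \cite{Whiteley2021}. Our criterion is necessary as well as sufficient, concerns the hidden dynamics alone, and yields dimension-free rates for nonlinear dynamics observed through arbitrary measurable sets.

Our two conditions have ancestors in the theory of a single positive operator, where uniform positivity improvement and uniform integrability produce a spectral gap \cite{Aida1998,Hino2000,Wu2000}. We treat arbitrary products of restricted operators by a counting argument in the spirit of Kesten's pattern theorem \cite{Kesten1963}. To check the conditions for Gaussian noise we use the classical method for forward and reverse hypercontractivity \cite{Gross1975,Borell1982}, run along the heat flow as in \cite{Chen2022}.

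\paragraph{Outline}
Section~\ref{sec:problem} states the problems, and Section~\ref{sec:prelim} introduces the two conditions. Section~\ref{sec:char} contains the characterization and Section~\ref{sec:tv} the resulting guarantees. Section~\ref{sec:sep} compares memory with refinement, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{app}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\chi_A$ for the indicator of $A$, and $\TV(\lambda,\lambda')=\sup_A|\lambda(A)-\lambda'(A)|$. All sets and functions are measurable. Unless another measure is indicated, integrals, inner products and $\|g\|_p=(\int|g|^p)^{1/p}$ refer to the invariant measure $\mu$, and inequalities between functions hold $\mu$-almost everywhere. Logarithms without a subscript are natural.

\section{Problem formulation}\label{sec:problem}

\subsection{System description}

We consider the system
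\begin{equation}\label{eq:system}
x_{k+1}\sim\tau(\cdot\,|\,x_k),\qquad x_0\sim\lambda_0,\qquad y_k=h(x_k),
\end{equation}
on a Borel set $E\subseteq\R^d$, with an invariant probability measure $\mu$. The output function $h:E\to[n]$, $n\ge2$, defines cells $A_i=h^{-1}(i)$, which we assume to have positive measure. We write $X_k$ and $Y_k$ for the state and output processes, $\lambda_k$ for the law of $X_k$, and $v_0=\mathrm d\lambda_0/\mathrm d\mu$ for the initial density. The law of the process is $\PP_{\lambda_0}$, and $\PP=\PP_\mu$ is its stationary law. The system is \emph{reversible} if $(X_0,X_1)$ and $(X_1,X_0)$ have the same law under $\PP$.

A \emph{tube of length $m$} is a sequence of sets $B=(B_0,\dots,B_m)$. We identify it with the event that $X_t\in B_t$ for $0\le t\le m$, and we abbreviate
\[
\PP[B_k\,|\,B_j,\dots,B_{k-1}]=\frac{\PP[B_j,\dots,B_k]}{\PP[B_j,\dots,B_{k-1}]}.
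\]
An \emph{$\alpha$-tube} is a tube whose sets all have measure at least $\alpha$. A word $u$ over $[n]$ stands for the corresponding tube of cells.

The \emph{$\ell$-memory abstraction} \cite[Algorithm~1]{Banse2025} is the law $\tilde\PP_\ell$ on output sequences defined as follows. The first $\ell$ outputs have the same law as under $\PP_{\lambda_0}$. Afterwards, if the last $\ell$ outputs form the word $u$, the next one is $i$ with probability $\PP[i\,|\,u]$. The \emph{size} of the abstraction is the number $n^{\ell+1}$ of these probabilities. It approximates $\lambda_k$ by
\[
\tilde\lambda_{\ell,k}=\sum_{i=1}^n\tilde\PP_\ell[Y_k=i]\;\mu(\cdot\,|\,A_i).
\]

\subsection{Problem statement}

To obtain a property of the dynamics alone, we take the worst case over partitions, which may change with time, and over histories.

\begin{definition}[Worst-case memory error]\label{def:delta}
For $\ell\ge1$ and $\alpha\in(0,1)$, let $\Delta_\ell(\alpha)$ be the least $\Delta\ge0$ such that
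\[
e^{-\Delta}\,\PP[B_k\,|\,B_{k-\ell},\dots,B_{k-1}]\le\PP[B_k\,|\,B_0,\dots,B_{k-1}]\le e^{\Delta}\,\PP[B_k\,|\,B_{k-\ell},\dots,B_{k-1}]
\]
for all $k\ge\ell$ and all $\alpha$-tubes $(B_0,\dots,B_k)$ with $\PP[B_0,\dots,B_{k-1}]>0$. If there is no such $\Delta$, then $\Delta_\ell(\alpha)=\infty$.
\end{definition}

We use relative errors because the failures that matter in verification are rare events.

\begin{problem}\label{prob:char}
Characterize the systems such that $\Delta_\ell(\alpha)\to0$ as $\ell\to\infty$ for every $\alpha$, and bound the rate.
\end{problem}

\begin{problem}\label{prob:size}
Compare the sizes needed to approximate the law of $(Y_0,\dots,Y_K)$ within $\varepsilon$ in total variation, by adding memory and by refining the partition.
\end{problem}

These correspond to the two settings of \cite{Banse2025}: partial observation, where the partition is imposed, and finite abstraction, where it can be chosen.

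\paragraph{Approach}
A correlation that survives along a tube yields two disjoint sub-tubes, both fairly likely. If the tails of these sub-tubes can be exchanged at bounded cost at most times, then the trajectories that alternate between them are exponentially more likely than those that do not. The correlation must therefore be exponentially small.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transfer operator}

The transfer operator $T$ and its adjoint are given by $(Tg)(X_1)=\EE[g(X_0)\,|\,X_1]$ and $(T^*g)(X_0)=\EE[g(X_1)\,|\,X_0]$. Both preserve positivity, constants and integrals, and they are contractions of $L^p(\mu)$ for $p\ge1$. For a tube $B$, the \emph{forward functions}
\begin{equation}\label{eq:forward}
a_0=\chi_{B_0},\qquad a_t=\chi_{B_t}\,Ta_{t-1}
\end{equation}
satisfy $a_t(X_t)=\PP[X_s\in B_s\text{ for all }s\le t\,|\,X_t]$.

\subsection{Large sets and small sets}

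\begin{definition}[Communication and stickiness]
For $\delta\in(0,1)$, let
\begin{align*}
\psi(\delta)&=\inf\big\{\PP[X_0\in A,\,X_1\in B]:\ \mu(A)\ge\delta,\ \mu(B)\ge\delta\big\},\\
r(\delta)&=\sup\big\{\PP[X_t\in S_t\text{ for all }t\in J]^{1/|J|}:\ \mu(S_t)\le\delta\text{ for all }t\in J\big\},
\end{align*}
where $J$ ranges over the nonempty finite sets of times. We consider the conditions
\[
\textbf{(P)}\quad\psi(\delta)>0\text{ for every }\delta,
\qquad\qquad
\textbf{(S)}\quad\lim_{\delta\to0}r(\delta)=0.
\]
\end{definition}

Both functions are nondecreasing, at most $1$, and unchanged by time reversal. Condition (S) can be checked through the one-step quantity
\[
\vartheta(\delta)=\sup\big\{\PP[X_1\in S\,|\,X_0\in S]:\ 0<\mu(S)\le\delta\big\},\qquad\sup\emptyset=0.
\]

\begin{proposition}[One-step criteria]\label{prop:criteria}\leavevmode
\begin{enumerate}[(a)]
\item If $\tau$ has a $\mu\otimes\mu$-almost everywhere positive density with respect to $\mu$, then \textup{(P)} holds.
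\item If $T$ is compact on $L^2(\mu)$, or if $\lim_{\delta\to0}\vartheta(\delta)=0$, then \textup{(S)} holds.
\item If the system is reversible, then $\vartheta\le r$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian noise}

A probability measure $\nu$ on $\R^d$ satisfies the \emph{logarithmic Sobolev inequality} $\mathrm{LSI}(\kappa)$ if $\Ent_\nu(g^2)\le2\kappa\int|\nabla g|^2\dd\nu$ for all smooth bounded $g$ with bounded gradient. Here $\Ent_\nu(G)=\int G\log(G/\!\int G\dd\nu)\dd\nu$.

\begin{definition}[Gaussian class]
For $\kappa>0$, the class $\mathcal G(\kappa)$ consists of the systems $x_{k+1}=f(x_k)+w_k$, in any dimension $d$, with independent noises $w_k\sim\mathcal N(0,I_d)$, such that the image of $\mu$ under $f$ satisfies $\mathrm{LSI}(\kappa)$.
\end{definition}

\begin{proposition}[Gaussian noise]\label{prop:gauss}
Every system in $\mathcal G(\kappa)$ satisfies
\[
\psi(\delta)\ge\delta^{\Lambda}\quad\text{and}\quad r(\delta)\le\delta^{1/\Lambda},\qquad\text{where }\Lambda=4(1+\kappa).
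\]
Suppose that $f$ is $L$-Lipschitz for the Euclidean norm, $L>0$. If $\mu$ satisfies $\mathrm{LSI}(\kappa_0)$, one can take $\kappa=L^2\kappa_0$. If $L<1$, one can always take $\kappa=L^2/(1-L^2)$.
\end{proposition}

Any non-degenerate noise covariance is reduced to $I_d$ by a linear change of coordinates. After rescaling, \cite[Example~1]{Banse2025} falls under the case $L<1$.

\section{Convergence of memory-dependent abstractions}\label{sec:char}

\subsection{Overall method}

Our upper bounds rest on the fact that two disjoint tubes cannot both carry much of the probability of the tube they span.

\begin{proposition}[Two tubes]\label{prop:tubes}
Let $H\ge0$ and $m\ge1$, and let $\delta$ satisfy $\psi(\delta)>0$ and $r(\delta)\le e^{-32H-16}$. Let $D,D'$ be tubes of length $m$ with $D_t\cap D'_t=\emptyset$ for all $t$. If $\sqrt{\PP[D]\,\PP[D']}\ge e^{-Hm}$, then
\[
\sqrt{\PP[D]\,\PP[D']}\le e^{-\psi(\delta)m/24}\;\PP[D_0\cup D'_0,\dots,D_m\cup D'_m].
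\]
\end{proposition}

Applied to the positive and negative parts of a propagated perturbation, this gives forgetting along every tube that is not too unlikely.

\begin{theorem}[Conditional decorrelation]\label{thm:cov}
Let $H\ge0$ and $m\ge1$, and let $\delta$ satisfy $\psi(\delta)>0$ and $r(\delta)\le e^{-32H-48}$. For every tube $B$ of length $m$ with $\PP[B]\ge e^{-Hm}$, and all $\phi,\phi':E\to[0,1]$,
\[
\big|\Cov\big(\phi(X_0),\phi'(X_m)\,\big|\,B\big)\big|\le e^{-\psi(\delta)m/24}.
\]
\end{theorem}

\subsection{Characterization}

Under (P) and (S), we associate with each $\alpha\in(0,1)$ the constants
\begin{equation}\label{eq:constants}
H=\log\frac{2}{\alpha\,\psi(\alpha/2)},\qquad
\delta\in(0,\alpha/2]\ \text{ such that }\ r(\delta)\le e^{-32H-48},\qquad
\beta=\psi(\delta).
\end{equation}
The following theorem solves Problem~\ref{prob:char}.

\begin{theorem}[Characterization]\label{thm:char}
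If \textup{(P)} and \textup{(S)} hold, then for all $\alpha\in(0,1)$ and $\ell\ge1$,
\begin{equation}\label{eq:main}
\Delta_\ell(\alpha)\le96\,\beta^{-5}\,e^{-\beta\ell/24}.
\end{equation}
Conversely, if $\mu$ is non-atomic and for every $\alpha\in(0,1)$ there is an $\ell$ with $\Delta_\ell(\alpha)\le1$, then \textup{(P)} and \textup{(S)} hold.

Hence, for non-atomic $\mu$, $\Delta_\ell(\alpha)\to0$ for every $\alpha$ if and only if \textup{(P)} and \textup{(S)} hold, and the convergence is then exponential.
\end{theorem}

Combining this with Proposition~\ref{prop:criteria} gives a one-step criterion.

\begin{corollary}\label{cor:rev}
For a reversible system with non-atomic $\mu$, $\Delta_\ell(\alpha)\to0$ for every $\alpha$ if and only if
\[
\inf_{\mu(A),\,\mu(B)\ge\delta}\PP[X_0\in A,X_1\in B]>0\ \text{ for every }\delta,
\qquad\text{and}\qquad
\lim_{\delta\to0}\ \sup_{0<\mu(S)\le\delta}\PP[X_1\in S\,|\,X_0\in S]=0.
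\]
\end{corollary}

\begin{remark}[Mixing is not the criterion]\label{rem:lazy}
Let $\mu$ be non-atomic. The chain that stays put with probability $1/2$, and otherwise resamples from $\mu$, is reversible and uniformly ergodic. It violates (S), since $\PP[X_0,\dots,X_k\in S]\ge2^{-k}\mu(S)$. Its output is nevertheless Markov for every \emph{fixed} partition, so the converse in Theorem~\ref{thm:char} does require time-varying partitions. The stable system $x_{k+1}=x_k-\operatorname{sign}(x_k)+w_k$ with standard Gaussian noise also violates (S), since it remains in $[R,\infty)$ whenever $w_k\ge1$. \hfill$\blacksquare$
\end{remark}

\begin{remark}[Dependence on the cell mass]\label{rem:rate}
In $\mathcal G(\kappa)$ one can take $\delta=e^{-\Lambda(32H+48)}$, which gives $\beta\ge(\alpha/2)^{60\Lambda^3}$. A power of $\alpha$ in the rate is unavoidable. Consider $x_{k+1}=Lx_k+w_k$ on $\R$ with $0<L<1$, and let $A^\pm=\{\pm x\ge R\}$, $C=A^+\cup A^-$ and $\alpha=\mu(A^+)$. Given all $|X_t|$, the signs of the products $X_tX_{t+1}$ are independent, with means $\tanh(L|X_tX_{t+1}|)$. With $\ell$ copies of $C$, it follows that
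\[
\frac{\PP[A^+\,|\,A^+,C,\dots,C]}{\PP[A^+\,|\,A^-,C,\dots,C]}=\frac{1+\theta}{1-\theta}\ge e^{2\theta}
\qquad\text{for some }\theta\ge\tanh(LR^2)^{\ell+1}.
\]
Thus $\Delta_\ell(\alpha)\ge\tanh(LR^2)^{\ell+1}$, and the exponential rate is at most $\alpha^{4L/(1-L^2)+o(1)}$ as $R\to\infty$. \hfill$\blacksquare$
\end{remark}

\section{Total variation guarantees}\label{sec:tv}

We return to the fixed output partition. Under (P) every word has positive probability (Lemma~\ref{lem:lower}), so $\tilde\PP_\ell$ is well defined. We need no assumption on the spectrum of the lifted transfer operator.

\begin{theorem}[Relative and time-uniform errors]\label{thm:rel}
Assume \textup{(P)} and \textup{(S)}. Let $\alpha=\min_i\mu(A_i)$, and let $\delta,\beta$ be as in \eqref{eq:constants}. Suppose that $v_0\le M\lambda_0(A_i)$ on each cell $A_i$, and put
\[
\eta=\min\Big\{\delta,\frac1{2M}\Big\},\qquad
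\varepsilon_\ell=\Big(\frac{96}{\beta^{5}}+\frac{8M}{\beta^{3}\psi(\eta)}\Big)e^{-\beta\ell/24}.
\]
\begin{enumerate}[(a)]
\item If $\varepsilon_\ell<1$, then for every $K\ge\ell$ and every event $\Phi$ determined by $(Y_0,\dots,Y_K)$,
\[
(1-\varepsilon_\ell)^K\,\tilde\PP_\ell[\Phi]\le\PP_{\lambda_0}[\Phi]\le(1+\varepsilon_\ell)^K\,\tilde\PP_\ell[\Phi].
\]
\item For every $\ell\ge1$, $\ \sup_{k\ge\ell}\TV(\lambda_k,\tilde\lambda_{\ell,k})\le12\,\beta^{-3}\,\ell\,\varepsilon_\ell$.
\end{enumerate}
\end{theorem}

Every bounded $v_0$ satisfies the hypothesis for some $M$. Part (b) bounds the error of \cite[Problem~1]{Banse2025} at all times by a single quantity that vanishes exponentially with the memory. For absolute errors, the cell masses can be removed from the bound. Let $\TV_K$ denote the total variation distance between the laws of $(Y_0,\dots,Y_K)$.

\begin{theorem}[Absolute error]\label{thm:abs}
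Assume \textup{(P)}, \textup{(S)} and $v_0\le M$. Choose $\delta$ with $r(\delta)\le e^{-80}n^{-32}$, and let $0<c\le\psi(\delta)/24$. Then for all $K\ge\ell\ge1$,
\[
\TV_K(\PP_{\lambda_0},\tilde\PP_\ell)\le\frac{2KMn^2}{c}\,e^{-c\ell}.
\]
\end{theorem}

\begin{corollary}[Dimension-free size]\label{cor:size}
For all $n$ and $\kappa$ there is a constant $C=C(n,\kappa)$ with the following property. For every system in $\mathcal G(\kappa)$, every measurable partition into $n$ cells, every $v_0\le M$, every $K\ge1$ and every $\varepsilon\in(0,1)$, some memory $\ell$ achieves
\[
\TV_K(\PP_{\lambda_0},\tilde\PP_\ell)\le\varepsilon\qquad\text{with size}\qquad n^{\ell+1}\le C\,(KM/\varepsilon)^{C}.
\]
\end{corollary}

\section{Memory versus refinement}\label{sec:sep}

We now show that Corollary~\ref{cor:size} has no analogue for refinement. Let $G_1,\dots,G_N$ be a partition into sets of positive measure that refines the output partition. Its \emph{memoryless Galerkin abstraction} at steady state is the Markov chain with initial probabilities $\mu(G_i)$ and transition probabilities $\PP[G_{i'}\,|\,G_i]$, in which each cell emits its output. This is the case $\ell=1$ of \cite[Algorithm~1]{Banse2025}, and the Markov state model of \cite{Sarich2010}. We denote its output law by $\tilde\PP_G$.

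\begin{example}\label{ex:switch}
Fix an integer $j\ge1$ and let $m=40j$. The state is $x=(\zeta,z)$, where $\zeta\in\R$ and $z\in\R^{2^m}$ has coordinates $z(u)$ indexed by $u\in\{0,1\}^m$. For $b\in\{0,1\}$, define a permutation $\sigma_b$ and a permutation matrix $U_b$ by
\[
\sigma_b(u_1,\dots,u_m)=(u_2,\dots,u_m,u_1\oplus b),\qquad(U_bz)(u)=z(\sigma_b(u)),
\]
where $\oplus$ is addition modulo $2$. The \emph{mode} $b(x)$ is $1$ if $\zeta\ge0$ and $0$ otherwise. The system is
\[
x_{k+1}=\big(0,\tfrac12U_{b(x_k)}z_k\big)+w_k,\qquad w_k\sim\mathcal N(0,I).
\]
Its output is $h(x)=(b(x),\xi(x))$, where $\xi(x)\in\{\pm1\}$ is the sign of $z(0,\dots,0)$. The invariant measure is $\mathcal N(0,1)\otimes\mathcal N(0,\frac43I)$, and the four cells have mass $1/4$. The image of $\mu$ under the drift is a Gaussian with covariance at most $I/3$, so the system belongs to $\mathcal G(1/3)$. \hfill$\blacksquare$
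\end{example}

\begin{theorem}[Exponential separation]\label{thm:sep}
Consider Example~\ref{ex:switch} with $\lambda_0=\mu$. Let $\varepsilon=2^{-160j-4}$ and $K\ge80j$.
\begin{enumerate}[(a)]
\item Some memory-dependent abstraction on the four output cells satisfies $\TV_K(\PP,\tilde\PP_\ell)\le\varepsilon$ and has size at most $C(K/\varepsilon)^C$, where $C$ is an absolute constant.
\item Every memoryless Galerkin abstraction with $\TV_K(\PP,\tilde\PP_G)\le\varepsilon$ has $N\ge2^{(16\varepsilon)^{-1/80}}$ cells.
\end{enumerate}
\end{theorem}

This answers Problem~\ref{prob:size} in the worst case over $\mathcal G(1/3)$. Since $\lambda_0=\mu$, the gap does not come from the encoding of the initial density. Its cause is that a Galerkin abstraction inherits the smoothing of the noise. With $N$ cells, its transition operator has bounded Hilbert--Schmidt norm after about $\log\log N$ steps, so it cannot carry many independent correlations for much longer than that. The register of a memory-dependent abstraction is shifted without noise.

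\section{Conclusions and further work}\label{sec:concl}

For non-atomic invariant measures, conditions (P) and (S) describe exactly when memory-dependent abstractions converge in the worst case. Since these conditions involve only the measures of sets, hypercontractivity turns them into dimension-free bounds. The same hypercontractivity limits what refinement can achieve.

Several questions remain. We do not characterize convergence for a single fixed partition, which can hold without (S) by Remark~\ref{rem:lazy}, and we do not claim that the error is monotone in $\ell$. The exponents of $\alpha$ in the two bounds of Remark~\ref{rem:rate} are far apart, and practical constants will require assumptions on the geometry of the cells. Finally, an extension to controlled systems would make these abstractions available for policy synthesis.

\begin{thebibliography}{}

\bibitem[Aida, 1998]{Aida1998}
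Aida, S. (1998). Uniform positivity improving property, Sobolev inequalities, and spectral gaps. {\em J. Funct. Anal.}, 158.

\bibitem[Atar and Zeitouni, 1997]{Atar1997}
Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 33.

\bibitem[Banse et~al., 2025]{Banse2025}
Banse, A., Delimpaltadakis, G., Laurenti, L., Mazo~Jr., M., and Jungers, R.~M. (2025). Memory-dependent abstractions of stochastic systems through the lens of transfer operators. In {\em HSCC 2025}. arXiv:2502.04240.

\bibitem[Borell, 1982]{Borell1982}
Borell, C. (1982). Positivity improving operators and hypercontractivity. {\em Math. Z.}, 180.

\bibitem[Chafa\"{\i}, 2004]{Chafai2004}
Chafa\"{\i}, D. (2004). Entropies, convexity, and functional inequalities. {\em J. Math. Kyoto Univ.}, 44.

\bibitem[Chazottes and Ugalde, 2003]{Chazottes2003}
Chazottes, J.-R. and Ugalde, E. (2003). Projection of Markov measures may be Gibbsian. {\em J. Stat. Phys.}, 111.

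\bibitem[Chen et~al., 2022]{Chen2022}
Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In {\em COLT 2022}.

\bibitem[Del~Moral et~al., 2023]{DelMoral2023}
Del~Moral, P., Horton, E., and Jasra, A. (2023). On the stability of positive semigroups. {\em Ann. Appl. Probab.}, 33.

\bibitem[Delimpaltadakis and Gleizer, 2025]{Delimpaltadakis2025}
Delimpaltadakis, G. and Gleizer, G. (2025). An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

\bibitem[Dvoretzky et~al., 1951]{DWW1951}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. {\em Pacific J. Math.}, 1.

\bibitem[Gross, 1975]{Gross1975}
Gross, L. (1975). Logarithmic Sobolev inequalities. {\em Amer. J. Math.}, 97.

\bibitem[Hino, 2000]{Hino2000}
Hino, M. (2000). Exponential decay of positivity preserving semigroups on $L^p$. {\em Osaka J. Math.}, 37.

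\bibitem[Horn, 1950]{Horn1950}
Horn, A. (1950). On the singular values of a product of completely continuous operators. {\em Proc. Natl. Acad. Sci. USA}, 36.

\bibitem[Kesten, 1963]{Kesten1963}
Kesten, H. (1963). On the number of self-avoiding walks. {\em J. Math. Phys.}, 4.

\bibitem[Lavaei et~al., 2022]{Lavaei2022}
Lavaei, A., Soudjani, S., Abate, A., and Zamani, M. (2022). Automated verification and synthesis of stochastic hybrid systems: A survey. {\em Automatica}, 146.

\bibitem[McDonald and Y\"uksel, 2020]{McDonald2020}
McDonald, C. and Y\"uksel, S. (2020). Exponential filter stability via Dobrushin's coefficient. {\em Electron. Commun. Probab.}, 25.

\bibitem[Park and Tu, 2026]{Park2026}
Park, S. and Tu, S. (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

\bibitem[Sarich et~al., 2010]{Sarich2010}
Sarich, M., No\'e, F., and Sch\"utte, C. (2010). On the approximation quality of Markov state models. {\em Multiscale Model. Simul.}, 8.

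\bibitem[Sharan et~al., 2018]{Sharan2018}
Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. In {\em STOC 2018}.

\bibitem[Tong and van Handel, 2014]{Tong2014}
Tong, X.~T. and van Handel, R. (2014). Conditional ergodicity in infinite dimension. {\em Ann. Probab.}, 42.

\bibitem[Whiteley, 2021]{Whiteley2021}
Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. {\em Stochastic Process. Appl.}, 135.

\bibitem[Wu, 2000]{Wu2000}
Wu, L. (2000). Uniformly integrable operators and large deviations for Markov processes. {\em J. Funct. Anal.}, 172.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use three classical results.
\begin{itemize}
\item \emph{Stability of LSI} \cite{Gross1975,Chafai2004}. The measure $\mathcal N(0,tI)$ satisfies $\mathrm{LSI}(t)$. An $L$-Lipschitz map multiplies the constant by at most $L^2$, and constants add under convolution.
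\item \emph{Lyapunov's convexity theorem}, in the form of \cite{DWW1951}. If $\mu$ is non-atomic, $F_1,\dots,F_N\in L^1(\mu)$ and $0\le\phi\le1$, then there is a set $B$ with $\int_BF_i=\int\phi F_i$ for all $i$.
\item \emph{Horn's inequality} \cite{Horn1950}. The singular values $s_1\ge s_2\ge\cdots$ of square matrices satisfy $\prod_{i\le k}s_i(VW)\le\prod_{i\le k}s_i(V)s_i(W)$.
\end{itemize}

For $g:E\to[0,1]$ and $\delta\in(0,1)$, define the upper quantile $q_\delta(g)=\sup\{s\ge0:\mu(g\ge s)\ge\delta\}$. Then $\mu(g>q_\delta(g))\le\delta\le\mu(g\ge q_\delta(g))$. By the definition of $\psi$,
\begin{equation}\label{eq:quant}
\EE[g(X_0)\,g'(X_1)]\ge\psi(\delta)\,q_\delta(g)\,q_\delta(g').
\end{equation}

\subsection{Proof of Proposition~\ref{prop:criteria}}

(a) Choose $s>0$ such that the density is at least $s$ outside a set of $\mu\otimes\mu$-measure at most $\delta^2/2$. Then $\psi(\delta)\ge s\delta^2/2$.

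(b) Let $\omega(\delta)=\sup\{\|Tg\|_2:\|g\|_2\le1,\ \mu(g\ne0)\le\delta\}$. The probability in the definition of $r$ is the integral of a function obtained from the constant $1$ by applying the $|J|$ operators $g\mapsto T(\chi_{S_t}g)$, with powers of $T$ in between. Hence
\begin{equation}\label{eq:omega}
r(\delta)\le\omega(\delta).
\end{equation}
A bounded sequence in $L^2(\mu)$ whose supports have vanishing measure tends weakly to $0$. So $\omega(\delta)\to0$ if $T$ is compact.

For the second criterion we use the level-set argument of Cheeger's inequality. Let $G\ge0$ be supported on a set of measure at most $\delta'$. Then
\[
\EE\min\{G^2(X_0),G^2(X_1)\}=\int_0^\infty\PP[G^2(X_0)>s,\ G^2(X_1)>s]\dd s\le\vartheta(\delta')\|G\|_2^2,
\]
while the maximum has expectation at most $2\|G\|_2^2$. By Cauchy--Schwarz, $\EE[G(X_0)G(X_1)]\le\sqrt{2\vartheta(\delta')}\,\|G\|_2^2$.

Now let $g\ge0$ be as in the definition of $\omega(\delta)$, so that $\|Tg\|_1\le\sqrt\delta$. The set $S=\{Tg>1\}$ has measure at most $\sqrt\delta$, and $\|\chi_{E\setminus S}Tg\|_2\le\delta^{1/4}$. For a unit vector $g'\ge0$ supported on $S$, taking $G=\max\{g,g'\}$ gives $\langle g',Tg\rangle\le3\,\vartheta(2\sqrt\delta)^{1/2}$. Since $|Tg|\le T|g|$ for signed $g$, we obtain $\omega(\delta)\le\delta^{1/4}+3\,\vartheta(2\sqrt\delta)^{1/2}\to0$.

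(c) Let $0<\mu(S)\le\delta$. The operator $Vg=\chi_ST(\chi_Sg)$ is self-adjoint, so $\langle g,V^{2k}g\rangle\ge\langle g,Vg\rangle^{2k}$ for the unit vector $g=\chi_S/\sqrt{\mu(S)}$. Therefore
\[
r(\delta)^{2k+1}\ge\PP[X_0,\dots,X_{2k}\in S]\ge\mu(S)\,\PP[X_1\in S\,|\,X_0\in S]^{2k}.
\]
Take roots and let $k\to\infty$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $\rho=\sqrt{\kappa/(1+\kappa)}$, and let $g$ be a positive constant plus a nonnegative smooth function of compact support. We claim that, for nonzero $p,q$ with $p-1=\rho^2(q-1)$,
\begin{equation}\label{eq:hyper}
\|T^*g\|_q\le\|g\|_p\quad\text{if }q>1,\qquad\qquad\|T^*g\|_q\ge\|g\|_p\quad\text{if }q<1.
\end{equation}
Let $\nu_0$ be the image of $\mu$ under $f$. For $t\in[0,1]$, put
\[
\nu_t=\nu_0*\mathcal N(0,tI),\qquad g_t=g*\mathcal N(0,(1-t)I),\qquad p_t=1+\frac{(q-1)\kappa}{\kappa+t}.
\]
Then $\nu_1=\mu$, $T^*g=g_0\circ f$, $p_0=q$ and $p_1=p$, and $\nu_t$ satisfies $\mathrm{LSI}(\kappa+t)$. The function $F(t)=p_t^{-1}\log\int g_t^{p_t}\dd\nu_t$ goes from $\log\|T^*g\|_q$ to $\log\|g\|_p$. It extends continuously to the time, if there is one, at which $p_t=0$.

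Write $\mathcal E_t=\int g_t^{p_t-2}|\nabla g_t|^2\dd\nu_t$. The heat equation gives
\[
\frac{\mathrm d}{\mathrm dt}\int g_t^{p_t}\dd\nu_t=\dot p_t\int g_t^{p_t}\log g_t\dd\nu_t+\frac{p_t(p_t-1)}2\,\mathcal E_t.
\]
Since $\dot p_t=-(p_t-1)/(\kappa+t)$, whenever $p_t\neq0$ we have
\[
F'(t)=\frac{p_t-1}{p_t^2\int g_t^{p_t}\dd\nu_t}\left(\frac{p_t^2}2\,\mathcal E_t-\frac{\Ent_{\nu_t}(g_t^{p_t})}{\kappa+t}\right).
\]
The bracket is nonnegative by the LSI applied to $g_t^{p_t/2}$, and $p_t-1$ has the sign of $q-1$. This proves \eqref{eq:hyper}. By density and positivity, the first inequality holds on all of $L^p(\mu)$.

The case $p=2$ gives $\|Tg\|_2\le\|g\|_{1+\rho^2}$ by duality. By H\"older's inequality and \eqref{eq:omega},
\[
r(\delta)\le\delta^{\frac1{1+\rho^2}-\frac12}\le\delta^{(1-\rho^2)/4}=\delta^{1/\Lambda}.
\]
Next take the conjugate exponents $p=1-\rho$ and $q=1-1/\rho$. The reverse H\"older inequality and \eqref{eq:hyper} give $\int_AT^*g\ge\mu(A)^{1/p}\|g\|_p$. Letting $g\to\chi_B$ boundedly and in measure, we get $\psi(\delta)\ge\delta^{2/(1-\rho)}\ge\delta^\Lambda$.

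The value $\kappa=L^2\kappa_0$ follows from the stability of LSI. If $L<1$, the laws of the system started at a point satisfy $\mathrm{LSI}(1/(1-L^2))$ by induction. They converge weakly to $\mu$, which inherits the inequality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tubes}}

For a tube $B$ of length $m$ and $0\le t<m$, let $a_t$ be as in \eqref{eq:forward}, and let
\[
b_t(x)=\PP[X_s\in B_s\text{ for }t<s\le m\,|\,X_{t+1}=x].
\]
The Markov property gives $\PP[B\,|\,X_t,X_{t+1}]=a_t(X_t)\,b_t(X_{t+1})$. We call $t$ \emph{good} for $B$ if
\[
\PP[B]\le2\,q_\delta(a_t)\,q_\delta(b_t).
\]

\emph{Step 1: if $\PP[B]\ge e^{-(2H+1/4)m}$, then at most $m/4$ times are not good.}
The sets $S_t=\{a_t>q_\delta(a_t)\}$ and $S'_t=\{b_t>q_\delta(b_t)\}$ have measure at most $\delta$, and
\[
\PP[B\cap\{X_t\notin S_t,\ X_{t+1}\notin S'_t\}]\le q_\delta(a_t)\,q_\delta(b_t).
\]
So if $t$ is not good, then $\PP[X_t\in S_t\,|\,B]+\PP[X_{t+1}\in S'_t\,|\,B]>1/2$.

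Let $V=\sum_{t<m}\chi_{S_t}(X_t)$, $V'=\sum_{t<m}\chi_{S'_t}(X_{t+1})$ and $R=e^{32H+16}$. Expanding the product $\prod_t(1+R\chi_{S_t}(X_t))$ and using $r(\delta)\le1/R$,
\[
\EE\,(1+R)^V=\sum_{J\subseteq\{0,\dots,m-1\}}R^{|J|}\,\PP[X_t\in S_t\text{ for all }t\in J]\le2^m.
\]
By Jensen's inequality, $(1+R)^{\EE[V|B]}\le2^m/\PP[B]$, whence
\[
\EE[V\,|\,B]\le\frac{2H+1/4+\log2}{32H+16}\,m\le\frac m{16}.
\]
The same bound holds for $V'$. Each time that is not good contributes more than $1/2$ to $\EE[V+V'\,|\,B]\le m/8$, which proves the claim.

\emph{Step 2: one exchange.}
Let $t$ be good for two tubes $B$ and $B'$, and let $\gamma=\psi(\delta)/2$. Denote by $a'_t,b'_t$ the functions associated with $B'$. By \eqref{eq:quant},
\begin{equation}\label{eq:exchange}
\begin{aligned}
&\PP[B_0,\dots,B_t,B'_{t+1},\dots,B'_m]\;\PP[B'_0,\dots,B'_t,B_{t+1},\dots,B_m]\\
&\qquad\ge\psi(\delta)^2\,q_\delta(a_t)\,q_\delta(b'_t)\,q_\delta(a'_t)\,q_\delta(b_t)\ \ge\ \gamma^2\,\PP[B]\,\PP[B'].
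\end{aligned}
\end{equation}

\emph{Step 3: many exchanges.}
For $I\subseteq\{0,\dots,m-1\}$, define two tubes $D^I$ and $\bar D^I$ as follows. The pair $(D^I_s,\bar D^I_s)$ equals $(D_s,D'_s)$ if $I$ has an even number of elements smaller than $s$, and $(D'_s,D_s)$ otherwise. These $2^{m+1}$ tubes are pairwise disjoint events, contained in the tube $W=(D_t\cup D'_t)_{t\le m}$. With $Z_I=\sqrt{\PP[D^I]\,\PP[\bar D^I]}$, we therefore have $\PP[W]\ge2\sum_IZ_I$.

Call $I$ \emph{admissible} if $Z_I\ge\gamma^{|I|}Z_\emptyset$, and let $N_i$ be the number of admissible sets of size $i$, so that $N_0=1$. Let $k=\lfloor\gamma m/8\rfloor$. If $I$ is admissible and $|I|<k$, then, since $\gamma^\gamma\ge e^{-1}$,
\[
\min\{\PP[D^I],\PP[\bar D^I]\}\ge Z_I^2\ge\gamma^{\gamma m/4}e^{-2Hm}\ge e^{-(2H+1/4)m}.
\]
By Step~1, at least $m/2$ times are good for both tubes, and at least $m/2-k\ge m/4$ of them lie outside $I$. For each such $t$, the set $I\cup\{t\}$ is admissible by \eqref{eq:exchange}. A set of size $i+1$ arises in at most $i+1$ ways, so $(i+1)N_{i+1}\ge N_i\,m/4$ for $i<k$. Hence $\gamma^kN_k\ge(\gamma m/4)^k/k!\ge2^k$, and
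\[
\PP[W]\ge2\gamma^kN_kZ_\emptyset\ge2^{k+1}Z_\emptyset\ge2^{\psi(\delta)m/16}Z_\emptyset\ge e^{\psi(\delta)m/24}Z_\emptyset.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:cov}}

Let $g_0=\chi_{B_0}\,(\phi-\EE[\phi(X_0)\,|\,B])$ and $g_t=\chi_{B_t}Tg_{t-1}$. The covariance equals $\int g_m\phi'/\PP[B]$. Since $\int g_m=0$, the positive and negative parts of $g_m$ have the same integral $z$, and the covariance is at most $z/\PP[B]$ in absolute value.

The sets $D_t=\{g_t>0\}$ and $D'_t=\{g_t<0\}$ are disjoint subsets of $B_t$. We have $g_0^+\le\chi_{D_0}$ and $g_t^+\le\chi_{D_t}Tg_{t-1}^+$, so $z\le\PP[D]$ by \eqref{eq:forward}. Likewise $z\le\PP[D']$, and thus $z\le Z:=\sqrt{\PP[D]\,\PP[D']}$.

If $Z<e^{-(H+1)m}$, then $Z/\PP[B]\le e^{-m}\le e^{-\psi(\delta)m/24}$. Otherwise, Proposition~\ref{prop:tubes} with $H+1$ in place of $H$ gives $Z\le e^{-\psi(\delta)m/24}\,\PP[B]$. \hfill$\square$

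\subsection{Proof of Theorem~\ref{thm:char}}

\begin{lemma}\label{lem:lower}
Assume \textup{(P)}, and let $B$ be an $\alpha$-tube of length $m\ge0$.
\begin{enumerate}[(a)]
\item $\PP[B]\ge\frac\alpha2\,\psi(\alpha/2)^m$. In particular, $\PP[B]\ge e^{-Hm}$ for $m\ge1$, with $H$ as in \eqref{eq:constants}.
\item Assume also \textup{(S)}, and let $\delta,\beta$ be as in \eqref{eq:constants}. If $0<\eta\le\delta$, $\mu(A)\ge\eta$, and $B'$ is another $\alpha$-tube, then the concatenated tubes satisfy
\[
\min\{\PP[B,A],\,\PP[A,B]\}\ge\tfrac12\beta\,\psi(\eta)\,\PP[B],\qquad\PP[B,B']\ge\tfrac14\beta^3\,\PP[B]\,\PP[B'].
\]
\end{enumerate}
\end{lemma}

The first inequality in (b) also holds when $B$ is the empty sequence, of probability $1$, because $\mu(A)=\PP[A,E]\ge\psi(\eta)$.

\begin{proof}
Let $\delta'\le\alpha/2$ and $\mu(A)\ge\delta'$. The set $S=\{T\chi_A<\psi(\delta')\}$ has measure less than $\delta'$, since otherwise $\psi(\delta')\le\int_ST\chi_A<\psi(\delta')$. Apply this to $A=\{a_{t-1}\ge q_{\delta'}(a_{t-1})\}$. As $\mu(B_t\setminus S)\ge\alpha/2$, we obtain
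\begin{equation}\label{eq:step}
q_{\alpha/2}(a_t)\ge\psi(\delta')\,q_{\delta'}(a_{t-1}).
\end{equation}
Write $p=\psi(\alpha/2)$. Taking $\delta'=\alpha/2$ gives $q_{\alpha/2}(a_m)\ge p^m$, which proves (a).

For (b), apply \eqref{eq:step} once with $\delta'=\delta$ and then $j-1$ times with $\delta'=\alpha/2$. This gives
\[
q_\delta(a_m)\ge q_{\alpha/2}(a_m)\ge\beta\,p^{j-1}q_\delta(a_{m-j}),\qquad1\le j\le m.
\]
The sets $S_t=\{a_t>q_\delta(a_t)\}$ have measure at most $\delta$, and $a_t\le q_\delta(a_t)+\chi_{S_t}Ta_{t-1}$. We iterate this down to $a_0\le1=q_\delta(a_0)$ and integrate. Since $r(\delta)\le e^{-H}\le p/2$,
\[
\PP[B]\le\sum_{j=0}^mq_\delta(a_{m-j})\,r(\delta)^j\le q_\delta(a_m)\Big(1+\frac p\beta\sum_{j\ge1}2^{-j}\Big)\le\frac2\beta\,q_\delta(a_m).
\]
By time reversal, the same inequality holds with $a_m$ replaced by $x\mapsto\PP[B\,|\,X_0=x]$. All three bounds now follow from \eqref{eq:quant}, since $q_\eta\ge q_\delta$ and $q_\eta(\chi_A)=1$.
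\end{proof}

\emph{Sufficiency.}
Let $c=\beta/24$, and fix an $\alpha$-tube $(B_0,\dots,B_k)$. Let $p_0=\mu(B_k)$ and $p_j=\PP[B_k\,|\,B_{k-j},\dots,B_{k-1}]$ for $1\le j\le k$. By Lemma~\ref{lem:lower}, $p_j\ge\beta^2/2$. For $0\le j<k$, consider the $\alpha$-tube $W=(E,B_{k-j},\dots,B_{k-1},E)$ of length $j+1$. Then
\begin{equation}\label{eq:increment}
p_{j+1}-p_j=\frac{\Cov\big(\chi_{B_{k-j-1}}(X_0),\,\chi_{B_k}(X_{j+1})\,\big|\,W\big)}{\PP[X_0\in B_{k-j-1}\,|\,W]}.
\end{equation}
By Lemma~\ref{lem:lower}, the denominator is at least $\beta^2/2$ and Theorem~\ref{thm:cov} applies to $W$. Hence $|p_{j+1}-p_j|\le2\beta^{-2}e^{-c(j+1)}$. Using $\sum_{j\ge\ell}e^{-c(j+1)}\le e^{-c\ell}/c$ and $c\le1$, we get
\begin{equation}\label{eq:tail}
|p_j-p_\ell|\le48\,\beta^{-3}e^{-c\ell}\qquad\text{for }\ell-1\le j\le k.
\end{equation}
Since $|\log(p_k/p_\ell)|\le2\beta^{-2}|p_k-p_\ell|$, this proves \eqref{eq:main}.

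\emph{Necessity of \textup{(P)}.}
Let $\mu$ be non-atomic and $\Delta_\ell(\alpha)\le1$. We first show that
\begin{equation}\label{eq:stay}
\sigma:=\inf_{\mu(A)\ge\alpha}\PP[X_0,\dots,X_\ell\in A]>0.
\end{equation}
Fix $A$ with $\mu(A)\ge\alpha$ and $\theta\in(0,1)$. Let $V_k$ be the number of times $t<k$ with $X_t\notin A$, and put
\[
\phi=\chi_A+\theta\chi_{E\setminus A},\qquad Z_k(\theta)=\EE\,\theta^{V_k}=\EE\prod_{t<k}\phi(X_t).
\]
For each $k$ there is a tube $(B_0,\dots,B_k)$ such that $\PP[X_t\in B_t\text{ for all }t\in I]=\EE\prod_{t\in I}\phi(X_t)$ for every $I\subseteq\{0,\dots,k\}$. Indeed, these finitely many expectations are linear in each factor, so Lyapunov's theorem lets us replace the factors by indicators one time after another. This tube is an $\alpha$-tube, and Definition~\ref{def:delta} yields
\[
e^{-1}\,\frac{Z_{\ell+1}}{Z_\ell}\le\frac{Z_{k+1}}{Z_k}\le e\,\frac{Z_{\ell+1}}{Z_\ell},\qquad k\ge\ell.
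\]
Together with Jensen's inequality, this gives $\theta^{(1-\alpha)k}\le Z_k\le(eZ_{\ell+1}/Z_\ell)^{k-\ell}$. Letting $k\to\infty$ shows that $eZ_{\ell+1}/Z_\ell\ge\theta^{1-\alpha}$. Therefore
\begin{equation}\label{eq:poly}
Z_{k+1}(\theta)\ge e^{-2}\,\theta^{1-\alpha}\,Z_k(\theta)\qquad\text{for all }k\ge\ell\text{ and }\theta\in(0,1).
\end{equation}

Suppose that $\sigma=0$, and take a minimizing sequence of sets $A$. Along a subsequence, the finite-dimensional laws of $(\chi_A(X_t))_{t\ge0}$ converge to those of a stationary binary process. This process satisfies \eqref{eq:poly}, and $V_{\ell+1}\ge1$ almost surely. Let $n_k$ be the least value that its count $V_k$ takes with positive probability. By stationarity, $n_{j(\ell+1)}\ge j$ for all $j$. On the other hand, letting $\theta\to0$ in \eqref{eq:poly} gives $n_{k+1}\le n_k+1-\alpha$. As the $n_k$ are integers, $n_{k+1}\le n_k$ for all $k\ge\ell$. This contradiction proves \eqref{eq:stay}.

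Now let $\mu(A),\mu(B)\ge\alpha$, and let $W$ consist of $\ell$ copies of $A\cup B$. A trajectory in the tube $(A,W,B)$ makes at least one step from $A$ to $B$. Hence
\[
(\ell+1)\,\PP[A,B]\ge\PP[A,W,B]\ge e^{-1}\,\PP[A,W]\,\PP[B\,|\,W]\ge e^{-1}\sigma^2,
\]
and $\psi(\alpha)>0$.

\emph{Necessity of \textup{(S)}.}
Let $N\ge2$ and $\alpha=1/N$, and choose $\ell$ with $\Delta_\ell(\alpha)\le1$. Since (P) is established, $\delta=\alpha\,\psi(\alpha/2)^\ell/(2\ell+2)$ is positive. Consider sets $S_t$, $t\in J$, of measure at most $\delta$. By stationarity we may assume that $\min J\ge\ell$.

Partition $E$ into $N$ sets of measure $1/N$. By the pigeonhole principle we can choose one of them, $B_t$, for each $t\in J$, so that $\PP[X_t\in B_t\text{ for all }t\in J]\le N^{-|J|}$. Let $B'_t=B_t\cup S_t$ for $t\in J$, and let $B_t=B'_t=E$ for the other times $t\le\max J$. For $t\in J$, Lemma~\ref{lem:lower}(a) gives
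\[
\PP[B'_{t-\ell},\dots,B'_t]\le\PP[B_{t-\ell},\dots,B_t]+(\ell+1)\delta\le2\,\PP[B_{t-\ell},\dots,B_t].
\]
As $B'_s\supseteq B_s$ for all $s$, it follows that $\PP[B'_t\,|\,B'_{t-\ell},\dots,B'_{t-1}]\le2\,\PP[B_t\,|\,B_{t-\ell},\dots,B_{t-1}]$. Applying Definition~\ref{def:delta} to both tubes,
\[
\PP[B'_t\,|\,B'_0,\dots,B'_{t-1}]\le2e^2\,\PP[B_t\,|\,B_0,\dots,B_{t-1}].
\]
For $t\notin J$ both conditional probabilities equal $1$. Multiplying over $t$, we find
\[
\PP[X_t\in S_t\text{ for all }t\in J]\le\PP[B']\le(2e^2/N)^{|J|}.
\]
Thus $r(\delta)\le2e^2/N$, and $N$ is arbitrary. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rel}}

(a) Let $c=\beta/24$ and $k\ge\ell$. Fix a word $u=u_0\dots u_{k-1}$ with $\PP_{\lambda_0}[u]>0$ and an output $i$, and define $p_j$ as above for the tube $ui$. The function $\phi=v_0\chi_{A_{u_0}}/(M\lambda_0(A_{u_0}))$ takes values in $[0,1]$ and has integral $1/M$. Hence $\phi\ge1/(2M)$ on a set of measure at least $1/(2M)$. For $W=(E,A_{u_1},\dots,A_{u_{k-1}},E)$, Lemma~\ref{lem:lower} then gives $\EE[\phi(X_0)\,|\,W]\ge\beta\psi(\eta)/(4M)$. By Theorem~\ref{thm:cov},
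\[
\big|\PP_{\lambda_0}[i\,|\,u]-p_{k-1}\big|=\frac{|\Cov(\phi(X_0),\chi_{A_i}(X_k)\,|\,W)|}{\EE[\phi(X_0)\,|\,W]}\le\frac{4M}{\beta\psi(\eta)}\,e^{-ck}.
\]
Combining this with \eqref{eq:tail} and $p_\ell\ge\beta^2/2$, we obtain
\begin{equation}\label{eq:onestep}
\big|\PP_{\lambda_0}[i\,|\,u]-p_\ell\big|\le\varepsilon_\ell\,p_\ell.
\end{equation}
Here $p_\ell$ is the transition probability of the abstraction, and the two laws agree on the first $\ell$ outputs. Multiplying over $k=\ell,\dots,K$ and summing over the words in $\Phi$ proves (a).

(b) We may assume that $\ell\varepsilon_\ell<1$, since the bound is trivial otherwise. Let $\mathbf P$ be the transition matrix of the abstraction on $[n]^\ell$. By \eqref{eq:main}, $\ell\Delta_\ell(\alpha)\le1$. So Lemma~\ref{lem:lower} gives, for all $u,u'\in[n]^\ell$,
\[
(\mathbf P^\ell)_{u,u'}\ge e^{-\ell\Delta_\ell(\alpha)}\,\frac{\PP[uu']}{\PP[u]}\ge\frac{\beta^3}{4e}\,\PP[u'].
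\]
Thus $\mathbf P^\ell$ contracts total variation by the factor $1-\beta^3/(4e)$.

Let $\pi_k$ and $\tilde\pi_k$ be the laws of $(Y_{k-\ell+1},\dots,Y_k)$ under $\PP_{\lambda_0}$ and $\tilde\PP_\ell$. We have $\pi_{\ell-1}=\tilde\pi_{\ell-1}$ and $\tilde\pi_{k+1}=\tilde\pi_k\mathbf P$, while $\TV(\pi_{k+1},\pi_k\mathbf P)\le\varepsilon_\ell$ by \eqref{eq:onestep}. Telescoping,
\[
\TV(\pi_k,\tilde\pi_k)\le\varepsilon_\ell\sum_{j\ge0}\Big(1-\frac{\beta^3}{4e}\Big)^{\lfloor j/\ell\rfloor}=4e\,\beta^{-3}\ell\,\varepsilon_\ell.
\]
This also bounds the distance from $\tilde\lambda_{\ell,k}$ to $\bar\lambda_k=\sum_i\lambda_k(A_i)\,\mu(\cdot\,|\,A_i)$. Finally, Theorem~\ref{thm:cov} with $B_t=E$ and $\phi=v_0/M$ gives $\TV(\bar\lambda_k,\mu)\le\TV(\lambda_k,\mu)\le Me^{-ck}$. Hence $\TV(\lambda_k,\bar\lambda_k)\le2Me^{-c\ell}\le\varepsilon_\ell$ for $k\ge\ell$, and (b) follows from $4e+1\le12$. \hfill$\square$

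\subsection{Proof of Theorem~\ref{thm:abs} and Corollary~\ref{cor:size}}

Theorem~\ref{thm:cov} applies with $H=1+\log n$. Consider at most $n^m$ tubes $W$ of length $m$ that are disjoint as events. Those with $\PP[W]<e^{-Hm}$ have total probability at most $e^{-m}$. Hence, for $\phi,\phi':E\to[0,1]$,
\begin{equation}\label{eq:average}
\sum_W\PP[W]\,\big|\Cov(\phi(X_0),\phi'(X_m)\,|\,W)\big|\le2e^{-cm}.
\end{equation}
For $u\in[n]^k$, let $p_j(u,i)$ be the stationary probability of the output $i$ given the last $j$ letters of $u$. Replacing the transition probabilities one time step after another,
\[
2\,\TV_K(\PP_{\lambda_0},\tilde\PP_\ell)\le\sum_{k=\ell}^K\sum_{i=1}^n\sum_{u\in[n]^k}\PP_{\lambda_0}[u]\,\big|\PP_{\lambda_0}[i\,|\,u]-p_\ell(u,i)\big|.
\]
Fix $k$ and $i$. By \eqref{eq:average} applied to the tubes $(u,E)$,
\[
\sum_u\PP_{\lambda_0}[u]\,\big|\PP_{\lambda_0}[i\,|\,u]-p_k(u,i)\big|=\sum_u\PP[u]\,\big|\Cov(v_0(X_0),\chi_{A_i}(X_k)\,|\,u)\big|\le2Me^{-ck}.
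\]
For $\ell\le j<k$, we use $\PP_{\lambda_0}\le M\PP$, the identity \eqref{eq:increment}, and \eqref{eq:average} for the tubes $W=(E,w,E)$ with $w\in[n]^j$:
\[
\sum_u\PP_{\lambda_0}[u]\,|p_{j+1}(u,i)-p_j(u,i)|\le M\sum_{i'=1}^n\sum_W\PP[W]\,\big|\Cov(\chi_{A_{i'}}(X_0),\chi_{A_i}(X_{j+1})\,|\,W)\big|\le2Mn\,e^{-c(j+1)}.
\]
Each pair $(k,i)$ therefore contributes at most $4Mn\,e^{-c\ell}/c$, which proves the theorem.

For the corollary, Proposition~\ref{prop:gauss} allows $\delta=(e^{80}n^{32})^{-\Lambda}$ and $c=\delta^\Lambda/24$, which depend only on $n$ and $\kappa$. Take $\ell=\lceil c^{-1}\log(2KMn^2/(c\varepsilon))\rceil$. The error is at most $\varepsilon$ if $\ell\le K$, and it is zero if $\ell>K$. The size is at most $n^2\,(2KMn^2/(c\varepsilon))^{(\log n)/c}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sep}}

Part (a) is Corollary~\ref{cor:size} with $n=4$, $\kappa=1/3$ and $M=1$. For (b), let $a=20j$, so that $m=2a$, $K\ge4a$ and $\varepsilon=2^{-8a-4}$.

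\emph{Step 1: the output has $2^a$ independent correlations.}
Write $b_k=b(X_k)$. For $u,u'\in\{0,1\}^a$, let
\[
\Gamma_{u,u'}=\EE\big[\xi(X_0)\,\xi(X_{4a})\,;\ b_0\dots b_{4a-1}=u\,0^a\,u'\,0^a\big],
\]
where $0^a$ is the word of $a$ zeros. The modes are independent fair bits, and they are independent of $z_0$ and of the noise acting on $z$. Given the modes, $z_{2m}(0,\dots,0)$ equals $2^{-2m}z_0(u^\star)$ plus a centered Gaussian independent of $z_0$, where
\[
u^\star=\sigma_{b_0}\circ\dots\circ\sigma_{b_{2m-1}}(0,\dots,0)=(b_{2m-1}\oplus b_{m-1},\ \dots,\ b_m\oplus b_0).
\]
For the mode sequence $u0^au'0^a$, the index $u^\star$ is zero exactly when $u=u'$. So the jointly Gaussian variables $z_0(0,\dots,0)$ and $z_{4a}(0,\dots,0)$ have correlation $2^{-4a}$ if $u=u'$, and are independent otherwise. By Sheppard's formula for the correlation of signs,
\[
\Gamma=2^{-4a}\cdot\frac2\pi\arcsin(2^{-4a})\cdot I.
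\]
Define $\tilde\Gamma$ in the same way under $\tilde\PP_G$. The mode sequences are disjoint events, so the absolute values of the entries of $\Gamma-\tilde\Gamma$ sum to at most $2\varepsilon$. This also bounds the operator norm of $\Gamma-\tilde\Gamma$. With $k=2^a$, we obtain
\begin{equation}\label{eq:lowersv}
s_k(\tilde\Gamma)\ge\Big(\frac2\pi-\frac18\Big)2^{-8a}\ge2^{-8a-1}.
\end{equation}

\emph{Step 2: factorization.}
Let $Q$ be the conditional expectation with respect to the partition $G_1,\dots,G_N$. On the range of $Q$, the transition operator of the abstraction is $P=QT^*Q$. For $i\in\{0,1\}$ let $R_i\,g=\chi_{\{b=i\}}Pg$, and let $R_u=R_{u_1}\cdots R_{u_a}$. Then
\[
\tilde\Gamma_{u,u'}=\big\langle R_u^*\xi,\ R_0^a\,R_{u'}R_0^a\xi\big\rangle.
\]
In other words, $\tilde\Gamma=V^*R_0^aW$, where $V$ and $W$ map the $u$-th coordinate vector of $\R^k$ to $R_u^*\xi$ and $R_uR_0^a\xi$, respectively. The operators $R_u$ preserve positivity and sum to $P^a$, and both $P$ and $P^*$ fix the constants. Hence $\sum_u|R_u^*\xi|\le1$ and $\sum_u|R_uR_0^a\xi|\le1$ pointwise. So $V$ and $W$ have norm at most $1$ from Euclidean $\R^k$ to $L^2(\mu)$. By \eqref{eq:lowersv}, $N\ge k$ and $s_k(R_0^a)\ge2^{-8a-1}$.

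\emph{Step 3: inherited smoothing.}
The operator $Q$ contracts every $L^p(\mu)$ with $p\geq 1$. So $P$ satisfies the first inequality in \eqref{eq:hyper} with $\rho^2=1/4$. Iterating it $j$ times gives $\|P^jg\|_2\le\|g\|_p$ for $p=1+4^{-j}$. Since $0\le R_0^j\chi_{G_i}\le P^j\chi_{G_i}$, the Hilbert--Schmidt norm satisfies
\[
\|R_0^j\|_{\mathrm{HS}}^2=\sum_{i=1}^N\frac{\|R_0^j\chi_{G_i}\|_2^2}{\mu(G_i)}\le\sum_{i=1}^N\mu(G_i)^{2/p-1}\le N^{2-2/p}\le N^{2\cdot4^{-j}},
\]
where the second inequality is Jensen's. Now $R_0^a=(R_0^j)^{20}$. Horn's inequality and the inequality of arithmetic and geometric means give
\[
2^{-8a-1}\le s_k(R_0^a)\le\Big(\prod_{i\le k}s_i(R_0^j)\Big)^{20/k}\le\Big(\frac{\|R_0^j\|_{\mathrm{HS}}^2}{k}\Big)^{10}\le N^{20\cdot4^{-j}}\,2^{-10a}.
\]
Therefore $20\cdot4^{-j}\log_2N\ge2a-1\ge20$, that is, $\log_2N\ge4^j=(16\varepsilon)^{-1/80}$. \hfill$\square$

\end{document}
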